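# A priori guarantees of finite-time convergence are doubly exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how good an a priori bound on settling time can be for the finite-time weight update of Rankawat, Rankawat and Oza. We consider one sigmoid neuron with $m$ orthonormal training inputs in polynomial dimension, all targets equal to $3/4$, and zero initial weights. Gradient flow fits such data in a time independent of $m$. For every admissible pair of exponents and every choice of gains, we construct inputs on which the finite-time update keeps an error of at least $1/10$ for a time $\exp\exp(m/\operatorname{polylog} m)$, divided by the largest gain. For unit gains we prove the nearly matching upper bound $\exp\exp(O(m\log m))$. We also repair the original convergence theorem for multi-layer networks, obtaining a bound that is independent of depth. Finally, we show that the lower bound survives random initialization and small input perturbations.

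## 1 Introduction

Training a neural network can be viewed as a control problem in which the weights steer the outputs to their targets. Non-Lipschitz feedback can reach an equilibrium in finite time [Bhat and Bernstein, 2000], which suggests that training could come with a deadline known in advance. Rankawat et al. [2020] propose a weight update of this kind, in which each partial derivative of the loss is replaced by a signed fractional power of itself. They state a settling-time bound in terms of the initial loss, the gains and the input magnitudes. They also ask how to tune the update to meet a given deadline.

Up to a change of time, their update with equal gains is the Powerball flow of Yuan et al. [2016], that is, steepest descent in an $\ell_p$ norm. Finite-time guarantees for such flows rest on strong convexity or gradient domination [Yuan et al., 2016; Romero and Benosman, 2020; Baranwal et al., 2024]. The discrete-time rates of Vaswani et al. [2026] also use gradient domination. For a sigmoid neuron, the domination constant decays exponentially with the size of the pre-activations, so one must know how far the weights travel. Gradient flow on realizable data never moves away from a solution (see Yehudai and Shamir [2020]). Richtárik and Qian [2026] show by two-dimensional examples that this monotonicity fails in other norms, and Balles et al. [2020] relate the speed of sign descent to the choice of axes.

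Several lower bounds are known for Euclidean methods. Du et al. [2017] obtain exponential time from a designed chain of saddle points, and Shamir [2019] obtains time exponential in the depth of a scalar linear network. The closest mechanism to ours is that of Li et al. [2023]. There, a chain of saturating softmax units delays policy gradient for a time doubly exponential in the horizon of a Markov decision process. In all three works the difficulty lies in the objective. Our objective is a rotation of a sum of identical one-variable functions, all its critical points are global minima, and gradient flow minimizes it in constant time. The update alone creates the delay.

We make two contributions. First, we show that the worst-case settling time $T$ of a single neuron on $m$ orthonormal examples satisfies $\log\log T=m^{1+o(1)}$. We know of no earlier separation of this size between gradient flow and a signed-power flow. Second, we prove finite-time convergence for the multi-layer networks of Rankawat et al. [2020], whose argument omits a factor that can be arbitrarily small.

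Section 2 defines the update and proves the lower bound, the upper bounds and the robustness statements, in that order. Section 3 compares settling times, and Section 4 lists what remains open.

## 2 Settling time of the weight update

### 2.1 Motivation

Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$. Put $q=1+\alpha$ and $p=q/\alpha$, so that $1/p+1/q=1$. Let $\phi(u)=\operatorname{sign}(u)|u|^\alpha$, applied coordinatewise to vectors, and let $\sigma(a)=1/(1+e^{-a})$.

The weights $w$ determine pre-activations $a_1,\dots,a_m$ and outputs $y_j=\sigma(a_j)$, with targets $y_j^\star$. The loss and the update in Theorem 2 of Rankawat et al. [2020] are

$$E=\sum_{j=1}^m E_j,\qquad E_j=\frac{|y_j-y_j^\star|^q}{q},\qquad \dot w_i=-k_i\,\phi\!\left(\frac{\partial E}{\partial w_i}\right)E^\beta, \tag{1}$$

with gains $k_i\in[k_{\min},k_{\max}]\subset(0,\infty)$. The settling time $T$ is the first time at which $E=0$.

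The vector field is continuous, $E$ is nonincreasing, and $\sum_i k_i^{1-p}|\dot w_i|^p=-E^{\beta(p-1)}\dot E$ is integrable. Hence solutions exist for all time. We do not assume uniqueness, and every statement below holds for every solution.

Write $\delta_j=\partial E/\partial a_j$. We repeatedly use

$$|\delta_j|=(qE_j)^{1/p}\sigma'(a_j),\qquad \tfrac14e^{-|a|}\le\sigma'(a)\le\min\{\tfrac14,e^{-|a|}\}. \tag{2}$$

The original proof asserts $\dot E\le-k_{\min}\gamma^{q}E^\beta$, where $\gamma$ bounds an input from below. This drops the factor $|\delta_j|^q$, and the resulting bound is false. With one weight, input $1$, unit gain, target $1/2$ and $w(0)=R>0$, we have $|\dot w|\le e^{-\alpha w}$, so $T\ge(e^{\alpha R}-1)/\alpha$. One might hope to restore a useful bound by starting away from saturation and using well-conditioned data. We show next that this is impossible.

### 2.2 Single Neuron Case: lower bound

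Let $a=Xw$, where the rows $x_1,\dots,x_m$ of $X$ are the training inputs. Equivalently, one example is fed to $m$ output units that share their weights.

The idea is that the update fits saturated examples one at a time, starting with the least saturated. We arrange that fitting one example leaves the earlier ones in place and pushes all later ones deeper into saturation. The depth then grows geometrically, like the entries in Wilkinson's example for Gaussian elimination [Wilkinson, 1961].

Call a coordinate *private* to a vector in a family if its entry there is at least $2^{-1/q}$ and all other vectors of the family vanish there.

**Lemma 1.** *Let $K+1=2^L$ with $L\ge1$. There are vectors $\xi_0,\dots,\xi_K$ in dimension $O(K^2)$, each with a private coordinate, such that*

$$M_{jr}:=\xi_j\cdot\phi(\xi_r)=\begin{cases}0,&j<r,\\ 1,&j=r,\\ -c,&j=r+1,\\ -2c,&j>r+1.\end{cases}$$

*Here $c=c_\alpha/L\in(0,1)$, and $c_\alpha$ depends only on $\alpha$. In particular $\|\xi_j\|_q=1$.*

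*Proof.* View $u=(2,-1,-1)$ and $v=(2^{1/\alpha},-1,-1)$ as functions on $\mathbb F_3$ with the uniform measure. Then

$$\mathbb Eu=0,\qquad \mathbb E\phi(v)=0,\qquad \mathbb Ev\cdot\mathbb E\phi(u)=\tfrac19(2^{1/\alpha}-2)(2^\alpha-2)=:-\chi<0 .$$

Choose $\Omega=\mathbb F_3^d$ with $|\Omega|\le9(K+1)$, and nonzero, pairwise non-proportional linear forms $\omega_0,\dots,\omega_K$ on it. These forms are uniformly distributed and pairwise independent.

For disjoint $P,Q\subset\{0,\dots,K\}$, define a block of $|\Omega|$ coordinates. In this block $\xi_j$ equals $|\Omega|^{-1/q}u(\omega_j)$ for $j\in P$, equals $|\Omega|^{-1/q}v(\omega_j)$ for $j\in Q$, and is zero otherwise. For $j\ne r$, independence shows that the block contributes $-\chi$ to $M_{jr}$ if $r\in P$ and $j\in Q$, and zero in all other cases.

We now use the standard dyadic decomposition of a triangular matrix. For each dyadic interval with left half $P$ and right half $Q$, include the blocks $(P,Q)$ and $(P,(Q+1)\cap[0,K])$. The first kind covers each pair $j>r$ once. The second kind covers each pair $j>r+1$ once.

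There are $2K$ blocks. Each index occurs in at most $3L$ of them, and each occurrence adds at most $2^p$ to $\|\xi_j\|_q^q$. Give each vector one further coordinate of its own, bringing $\|\xi_j\|_q^q$ to $B=6L\,2^p$. Dividing all vectors by $B^{1/q}$ proves the lemma with $c=\chi/B$. ∎

For large $m$, let $K+1$ be the largest power of two not exceeding $m/\log^{6+2/\alpha}m$. Then $c=\Theta(1/\log m)$. Set

$$D=\log^5m,\qquad \theta=c^2/20,\qquad \epsilon=m^{-4},\qquad G=\{K+1,\dots,m\}.$$

Examples $1,\dots,K$ form the chain, and the examples in $G$ give it its first push. Let $\tilde X$ have rows $(\xi_j,0)$ for $1\le j\le K$, and rows $(-\xi_0/D,\ 2^{-1/q}e_i)$ for $i\in G$, where the $e_i$ are standard basis vectors. This matrix has $\tilde n=O(m^2)$ columns. Each row has $\ell_q$ norm at most one and a private coordinate.

The map $F(\delta)=\tilde X\phi(\tilde X^\top\delta)$ satisfies

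$$\|F(\delta)-F(\hat\delta)\|_\infty\le2\|\delta-\hat\delta\|_1^\alpha, \tag{3}$$

$$(\delta-\hat\delta)\cdot\big(F(\delta)-F(\hat\delta)\big)\ge\tfrac12\sum_j(\delta_j-\hat\delta_j)\big(\phi(\delta_j)-\phi(\hat\delta_j)\big). \tag{4}$$

Inequality (3) follows from Hölder's inequality and $|\phi(u)-\phi(v)|\le2|u-v|^\alpha$. For (4), expand the left side over the columns. Every term is nonnegative, and we keep only the private ones.

**Theorem 1.** *For all sufficiently large $m$ there is a dimension $n\le m^{18/(1-\alpha)}$ with the following property. For any gains $k_1,\dots,k_n>0$ there are orthonormal inputs $x_1,\dots,x_m\in\mathbb R^n$ such that, with all targets equal to $3/4$, every solution of (1) with $\|a(0)\|_\infty\le m^{-5}$ satisfies*

$$\max_j|y_j(t)-\tfrac34|\ge\tfrac1{10}\qquad\text{for all}\quad 0\le t\le\frac1{k_{\max}}\exp\exp\left(\frac m{\log^{8+2/\alpha}m}\right).$$

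*Proof.* Implied constants depend only on $\alpha$, and $m$ is large throughout.

**Step 1: orthonormal inputs.** Put $N=\lceil m^{15/(1-\alpha)}\rceil$ and $n=N\tilde n+m$. Reserve the $m$ coordinates with the smallest gains, and let $k_*$ be the largest of those gains. Fill the other coordinates with $N$ copies of $\tilde X$, multiplying the column at coordinate $i$ by $(k_*/k_i)^{1/q}(Nm)^{-1/2}$. The resulting matrix $Z$ has Frobenius norm at most one. Place $Y=(I-ZZ^\top)^{1/2}$ in the reserved coordinates. Then $X=[Z\ \ Y]$ has orthonormal rows, and

$$\dot a=-k_*E^\beta\Big(\Gamma F(\delta)+Y\operatorname{diag}(k_i/k_*)\,\phi(Y\delta)\Big),\qquad \Gamma=N(Nm)^{-q/2}\in[m^{6.5},m^8].$$

The second term in the bracket has sup norm at most $\sqrt m\,\|\delta\|_1^\alpha$. Set $z_j=a_j-\log3$, so that each target corresponds to $z_j=0$. While $E>0$, use the time $d\tau=k_*\Gamma E^\beta dt$, and note that $\tau\le k_{\max}m^9t$. With primes denoting $d/d\tau$,

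$$z'=-F(\delta)+\rho,\qquad \|\rho\|_\infty\le\eta\|\delta\|_1^\alpha,\qquad \eta=m^{-6}. \tag{5}$$

The sign of $\delta_j$ is that of $z_j$. From (2),

$$|\delta_j|\le\min\{1,e^{-z_j}\},\qquad\text{and}\qquad |\delta_j|\ge m^{-5}e^{-|z_j|}\ \text{ if } |z_j|\ge\epsilon. \tag{6}$$

Divide time into consecutive stages. Stage $0$ ends when $\max_{i\in G}z_i$ first reaches $-\epsilon$. For $1\le r\le K$, stage $r$ ends at the first subsequent time with $z_r=\epsilon$. In stage $r$ define

$$\mu=\begin{cases}D^{-1}\sum_{i\in G}|\delta_i|,&r=0,\\ \delta_r,&r\ge1,\end{cases}\qquad f=\sum_{r<j\le K}|\delta_j|,\qquad s=\int\mu^\alpha d\tau,$$

where the integral runs from the start of the stage. Let $s_r$ be the final value of $s$, and put $S_r=s_0+\dots+s_r$. We will show that throughout stage $r$,

$$|z_j-z_j^{\rm start}+M_{jr}s|\le\theta s+1/m\qquad\text{for }\max\{r,1\}\le j\le K. \tag{7}$$

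**Step 2: stage $0$.** We first work on an initial part of the stage on which

$$f\le(\theta/4)^{1/\alpha}\mu. \tag{8}$$

Since $\delta_i<0$ on $G$, the first block of $\tilde X^\top\delta$ is $g=\mu\xi_0+\sum_{j=1}^K\delta_j\xi_j$. As in (3),

$$|\xi_j\cdot\phi(g)-M_{j0}\mu^\alpha|\le2f^\alpha\le\theta\mu^\alpha/2\qquad(0\le j\le K).$$

Also $\|\rho\|_\infty\le2\eta D\mu^\alpha$. Integration gives (7).

For $i\in G$,

$$z_i'=D^{-1}\xi_0\cdot\phi(g)+\tfrac12|\delta_i|^\alpha+\rho_i\ge\frac{\mu^\alpha}{2D},$$

so $s\le3D$. By concavity, the mean of $|\delta_i|^\alpha$ over $G$ is at most $(D\mu/|G|)^\alpha$. Hence the mean $\bar z$ of these $z_i$ satisfies $\bar z'\le2\mu^\alpha/D$.

As a function of $z_i$, the logarithm of $|\delta_i|$ has derivative $1-2y_i-\alpha y_i(1-y_i)/(3/4-y_i)$. This is negative for $z_i\in[-\log3-m^{-5},0)$. So the differences $|z_i-z_{i'}|$ within $G$ grow at rate at most $2\|\rho\|_\infty$. They therefore stay below $2m^{-5}+12\eta D^2\le\epsilon$.

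We now check that (8) is strict.

- If $s\le D/5$, which includes the initial time, then $z_i\le-1/2$ on $G$. These examples have error at least $1/10$, so $\mu=\Omega(m/D)$. Since $f\le K$, we get $f/\mu=O(\log^{-1-2/\alpha}m)=o(\theta^{1/\alpha})$.
- If $s\ge D/5$, then (7) gives $z_j\ge(c-\theta)s-2\ge\log^2m$ for $1\le j\le K$. By (6), $f\le me^{-\log^2m}$ and $\mu\ge m^{-5}$.

By continuity, (8) holds throughout the stage. If the stage ends, then $z_i\in[-2\epsilon,-\epsilon]$ on $G$, and the bound on $\bar z'$ gives $s_0\ge D/2$.

**Step 3: stage $r\ge1$.** Let $H=G\cup\{1,\dots,r-1\}$ be the set of examples already nearly fitted. Put $V=\sum_{j\in H}E_j$, $h=\sum_{j\in H}|\delta_j|$ and $S=S_{r-1}\ge D/2$. Assume inductively that (7) held in all earlier stages, that $s_{r-1}\ge cS/3$, and that $V\le|H|\epsilon^q$ at the start of stage $r$. Step 2 gives these facts for $r=1$.

Summing (7) over the earlier stages yields

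$$|z_r^{\rm start}-(2cS-cs_{r-1})|\le\theta S+3,\qquad |z_j^{\rm start}-2cS|\le\theta S+3\quad(r<j\le K).$$

Since $c^2D=\Theta(\log^3m)$, it follows that

$$z_r^{\rm start}\ge\tfrac34cS,\qquad z_j^{\rm start}-z_r^{\rm start}\ge c^2S/5\ge2\log^2m\quad(r<j\le K). \tag{9}$$

We work on an initial part of the stage on which $z_j-z_r\ge\log^2m$ for $r<j\le K$. There (6) gives $f\le m^6e^{-\log^2m}\mu$. Hence $f^\alpha\le\eta\mu^\alpha$ and $\|\rho\|_\infty\le\eta(h^\alpha+2\mu^\alpha)$.

Let $\delta_H$ be $\delta$ with its entries outside $H$ set to zero. By Lemma 1, $F(\mu e_r)$ vanishes on $H$. So (4) gives

$$\delta_H\cdot F(\delta_H+\mu e_r)\ge\tfrac12\sum_{j\in H}|\delta_j|^q\ge\frac{h^q}{2m}.$$

Combining this with (3) and (5), we obtain

$$V'=\delta_H\cdot z'\le-h\left(\frac{h^\alpha}{4m}-4\eta\mu^\alpha\right). \tag{10}$$

When $V\le m\epsilon^q$, we have $\sigma'(a_j)\ge1/10$ on $H$. Then (2) gives $V^{1/p}/10\le h\le mV^{1/p}$. At $V=|H|\epsilon^q$ this implies $h^\alpha\ge\epsilon/10$, so $V'<0$ by (10). Thus the bound $V\le|H|\epsilon^q$ persists. Wherever $V>0$, (10) now gives

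$$(V^{1/q})'\le-\frac{h^\alpha}{80m}+4m\eta\mu^\alpha.$$

The function $V^{1/q}$ is a norm of the errors on $H$, so it is locally Lipschitz in $\tau$. On its zero set $h=0$, and its derivative vanishes almost everywhere there. We may therefore integrate:

$$\int h^\alpha d\tau\le80m(m\epsilon+4m\eta s)=O(m^{-2})+O(m^{-4})s .$$

By (3) and (5), $\|z'+F(\mu e_r)\|_\infty\le3h^\alpha+4\eta\mu^\alpha$. Since $F_j(\mu e_r)=M_{jr}\mu^\alpha$ for $1\le j\le K$, integration proves (7).

By (7) and (9), every gap $z_j-z_r$ with $r<j\le K$ is at least $2\log^2m-2/m$. So the gap condition cannot fail, and all these estimates hold throughout the stage.

If the stage ends, (7) and (9) give $s_r\ge cS/2$. Hence

$$S_r\ge(1+c/2)S_{r-1},\qquad s_r\ge cS_r/3.$$

Also $E_r\le\epsilon^q$ at that time. This closes the induction.

**Step 4: the last stage.** Until $s=D/5$ in stage $0$, the examples in $G$ have error at least $1/10$. From then until stage $K$ begins, $z_K\ge\log^2m$, so example $K$ has error at least $1/10$. If stage $K$ never begins, we are done.

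Otherwise, (9) shows that it begins with

$$z_*:=z_K^{\rm start}\ge(1+c/2)^{K-1}=\exp\big(\Omega(m/\log^{7+2/\alpha}m)\big).$$

By (7), $z_K$ cannot fall to $z_*/2$ before $s$ reaches $1$. While $z_K\ge z_*/2$, (6) gives $s'\le e^{-\alpha z_*/2}$. The error therefore stays at least $1/10$ for all $t\le e^{\alpha z_*/2}/(k_{\max}m^9)$, which proves the theorem. ∎

**Remark 1.** The large dimension serves only to make the inputs orthonormal. With unit gains, $\tilde X$ itself satisfies (5) with $\rho=0$. It gives the same lower bound in dimension $O(m^2)$, with condition number $O(\sqrt m)$.

### 2.3 Single Neuron Case: upper bound

We now show that the trajectory does settle, and that Theorem 1 is close to the worst case. We use a one-sided form of the classical length argument of Łojasiewicz, applied at the values that the loss approaches at infinity.

**Assumption 1.** All targets lie in $[\nu,1-\nu]$ for some $\nu\in(0,1/2]$.

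Below, $C$ denotes constants that depend only on $\alpha,\beta,\nu$. Put $\Delta=\|\delta\|_\infty$. Call output $j$ *saturated* if $\min\{y_j,1-y_j\}<\nu/2$. For such an output, let $E_j^\infty$ be the limit of $E_j$ as $|a_j|\to\infty$ with the sign of $a_j$ fixed. Define the *plateau level* $\Pi$ as the sum of $E_j^\infty$ over the saturated outputs.

A saturated output has $|y_j-y_j^\star|\ge\nu/2$, and an unsaturated one has $\sigma'(a_j)\ge\nu/4$. Hence (2) gives

$$0<E_j^\infty-E_j\le e^{-|a_j|}\le C|\delta_j|\quad\text{(saturated)},\qquad E_j\le C|\delta_j|^p\quad\text{(unsaturated)}. \tag{11}$$

Summing over the outputs, we obtain

$$E-\Pi\le Cm\Delta^p,\qquad \Pi-E\le Cm\Delta. \tag{12}$$

The next assumption will be verified for each architecture.

**Assumption 2.** There are $\kappa>0$, $\lambda\in(0,1]$ and $R\ge0$ such that, before settling and in the time $d\tau=\kappa E^\beta\Delta^\alpha dt$, we have $E'\le-\lambda\Delta$ and $\|a\|_\infty\le R+\tau$.

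Set $A=\lceil C_0m/\lambda\rceil$, where $C_0=C_0(\alpha,\nu)$ is sufficiently large.

**Lemma 2.** *Under Assumptions 1 and 2, the following hold before settling. Lengths of time are measured in $\tau$.*

*(a) For each $b\ge0$, the times with $\Pi\le b<E$ have total measure less than $A$.*

*(b) Let $b,b',U\ge0$, and let $I$ be an interval starting at $\tau_0$. Suppose that each $\tau\in I$ is of one of two types. Either $\Pi\le b<E$, or else $E\le b'\le\Pi$ and some saturated output has $|a_j|\le U+\tau-\tau_0$. Then $|I|\le AU+4A^2$.*

*(c) If $R+\tau$ never exceeds $\Lambda$, then $T\le Cm^2e^{2\Lambda}/(\kappa\lambda)$.*

*Proof.* (a) At these times (12) gives $((E-b)^{1/q})'\le-\lambda(Cm)^{-1/p}/q$. Since $E$ is nonincreasing and at most $m$, their measure is at most $Cm/\lambda$.

(b) We may assume $|I|>A+1$. At times of the second type, (11) and (12) give

$$-E'\ge A^{-1}\max\{e^{-U-(\tau-\tau_0)},\ b'-E\}.$$

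By (a), such times have measure at least one in $[\tau_0,\tau_0+A+1]$. At the end of this interval, therefore, $b'-E\ge e^{-U-A-1}/A$. Afterwards $\log(b'-E)$ is nondecreasing and at most $\log m$, and it grows at rate at least $1/A$ at times of the second type. Thus

$$|I|\le2A+1+A(U+A+1+2\log A)\le AU+4A^2.$$

(c) By (2), $\Delta\ge\frac14e^{-\Lambda}(E/m)^{1/p}$. Hence $\dot E\le-\kappa\lambda E^\beta\Delta^q\le-\kappa\lambda e^{-2\Lambda}E^{\alpha+\beta}/(16m)$. Integrate, using $\alpha+\beta<1$. ∎

**Theorem 2.** *Let Assumption 1 hold and let $a=Xw$. Suppose that the inputs in $\mathbb R^n$ are linearly independent and have Euclidean norm at most one. Let $\gamma$ be the least singular value of $X$, and put*

$$R=\|a(0)\|_\infty,\qquad A=\left\lceil\frac{C_0m^2\sqrt n\,k_{\max}}{\gamma^2k_{\min}}\right\rceil .$$

*Then*

$$T\le\frac{Cm^2}{\gamma^2k_{\min}}\exp\big(2(1+R)A^{3m+6}\big).$$

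*Proof.* We have $-\dot E\ge k_{\min}\gamma^2E^\beta\Delta^q$ and $|\dot a_j|\le k_{\max}m\sqrt n\,E^\beta\Delta^\alpha$. So Assumption 2 holds with $\kappa=k_{\max}m\sqrt n$ and $\lambda=k_{\min}\gamma^2/\kappa$. Moreover $\|a'\|_\infty\le1$.

Fix an interval $[0,\tau^*]$ before settling. Call a time *quiet* if $\Delta<\nu^2/8$, and call a connected component of the quiet times a *plateau*. An output on the boundary of saturation has $|\delta_j|\ge\nu^2/8$. Hence the set of saturated outputs and the level $\Pi$ are constant on each plateau.

Each $\delta_j$ is a uniformly Hölder function of $a_j$. So $E$ falls by at least $\lambda/C$ on any interval of length at least one that contains a non-quiet time. Since $E\le m$, dividing an interval into $A$ equal parts shows that

$$\text{every interval of length }u\ge A\text{ contains a quiet interval of length }u/A. \tag{13}$$

Let $I$ be a plateau with $|I|\ge(1+R)A^4$, left endpoint $\tau_0$ and saturated set $\mathcal S$. We claim that some plateau $I'$ has length at least $|I|/A^3$ and a strictly larger saturated set.

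By Lemma 2(a) with $b=0$, the set $\mathcal S$ is nonempty. Put $u=|I|/(4A)\ge(1+R)A^2$. For each $j\in\mathcal S$, Lemma 2(b) with $b=b'=\Pi$ and $U=|a_j(\tau_0)|$ gives $|a_j(\tau_0)|\ge2u$. Therefore $\tau_0>u$, and $|a_j|\ge u$ throughout $[\tau_0-u,\tau_0]$.

By (13), this window contains a quiet interval of length $u/A\ge|I|/A^3\ge A$. Let $I'$ be the plateau containing it. Its saturated set contains $\mathcal S$. Since $\tau_0$ is not quiet, $I'$ ends at a non-quiet time $\tau_1$ in the window.

Suppose that the saturated set of $I'$ equals $\mathcal S$. By Lemma 2(a), $E(\tau_1)$ is at most the level of $I'$. Then (11) gives $\sum_{j\notin\mathcal S}E_j\le me^{-u}$ at $\tau_1$. By (2), $\Delta(\tau_1)\le(me^{-u})^{1/p}<\nu^2/8$. This contradiction proves the claim.

A saturated set has at most $m$ elements, so the claim cannot be applied $m$ times in succession. Every plateau thus has length less than $(1+R)A^{3m+4}$. By (13), $\tau^*\le(1+R)A^{3m+5}$, and Lemma 2(c) completes the proof. ∎

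Theorems 1 and 2 together give our main conclusion.

**Corollary 1.** *Let $T^*(m)$ be the supremum of the settling time over $m$ orthonormal inputs in dimension at most $m^{18/(1-\alpha)}$, with targets in $[1/4,3/4]$, unit gains and $w(0)=0$. For large $m$,*

$$\frac m{\log^{8+2/\alpha}m}\le\log\log T^*(m)\le Cm\log m.$$

### 2.4 Multi Neuron Case

We turn to the setting of Theorem 2 of Rankawat et al. [2020]. A feed-forward network of any depth is trained on one example and has $m$ sigmoid outputs, each with a bias. The hidden activation functions are $C^1$. The last hidden layer has $n$ units with values in $[-1,1]$.

Let $R$ be the largest initial $\ell_1$ norm of the weights entering an output unit, bias included. Call a number a *level* if it is a sum that takes, for each $j$, one of the terms $0$, $(y_j^\star)^q/q$ and $(1-y_j^\star)^q/q$. Let $J$ be the number of positive levels. Always $J<3^m$. If the targets take $d$ distinct values, then $J\le(m+1)^{2d}$.

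**Theorem 3.** *Under Assumption 1, every solution of (1) for this network settles in finite time. With $A=\lceil C_0m(n+1)k_{\max}/k_{\min}\rceil$,*

$$T\le\frac{Cm^2}{k_{\min}}\exp\big(2(1+R)A^{3J}\big).$$

*Proof.* The output biases alone give $-\dot E\ge k_{\min}E^\beta\Delta^q$. Each output weight moves at speed at most $k_{\max}E^\beta\Delta^\alpha$, and $|a_j|$ is at most the $\ell_1$ norm of the weights entering output $j$. So Assumption 2 holds with $\kappa=(n+1)k_{\max}$ and $\lambda=k_{\min}/\kappa$.

The value $\Pi$ is always a level, and $E$ lies below the largest level. Let $b<b'$ be consecutive levels. Consider the interval of times, starting at $\tau_0$, on which $b<E\le b'$. At each such time, either $\Pi\le b$, or $\Pi\ge b'>0$ and some output is saturated. Lemma 2(b) applies with $U=R+\tau_0$. Hence $1+R+\tau$ grows by a factor of at most $A^3$ over this interval.

There are at most $J$ such intervals, so Lemma 2(c) applies with $\Lambda=(1+R)A^{3J}$. ∎

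**Remark 2.** The bound involves neither the depth nor the hidden weights. The biases can be replaced by the original assumption that some unit of the last hidden layer always has magnitude above $\gamma$. The proof is the same, with $\gamma^qk_{\min}$ in place of $k_{\min}$. For Euclidean gradient flow on sigmoid networks of width one, boundedness of trajectories was proved by Josz and Li [2023].

### 2.5 Sensitivity to perturbations

The slow trajectories do not depend on exact cancellations in the data or on a special starting point.

**Theorem 4.** *With unit gains, the conclusion of Theorem 1 remains true under any combination of the following changes.*

1. *Each input entry $x_{ji}$ receives a fixed perturbation of size at most $n^{-3/\alpha}$.*
2. *The neuron has a trainable bias.*
3. *The loss is $\frac12\sum_j(y_j-y_j^\star)^2$, or the factor $E^\beta$ is omitted, or both.*

*In each case the condition $\|a(0)\|_\infty\le m^{-5}$ holds with probability $1-o(1)$ for independent $\mathcal N(0,1/n)$ initial weights.*

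*Proof.* The rows of $X$ have $\ell_q$ norm at most $\sqrt n$, and their perturbations have $\ell_q$ norm at most $n^{-2/\alpha}$. As in (3), the first change alters $X\phi(X^\top\delta)$ by at most $\|\delta\|_1^\alpha$ in sup norm. A bias adds $\phi(\sum_j\delta_j)$ to each coordinate, which obeys the same bound. Thus (5) holds with $\eta=2m^{-6}$, and Steps 2–4 are unaffected by the factor two.

The factor $E^\beta$ enters only through the change of time. For the squared loss, (6) still holds, and the logarithmic derivative in Step 2 has $1$ in place of $\alpha$. In Step 3, replace $\epsilon^q$ by $\epsilon^2$, and replace both $V^{1/p}$ and $V^{1/q}$ by $V^{1/2}$. The estimates then hold with the same constants.

Finally, under the random initialization each $a_j(0)$ is a centered Gaussian of variance $O(1/n)=O(m^{-15})$. A union bound finishes the proof. ∎

**Remark 3.** Normalizing the update changes its speed but not its path. In Theorem 1 the error stays at least $1/10$ until $\|w\|_2$ has reached $\exp(m^{1-o(1)})$, although a solution of norm $\sqrt m\log3$ exists. Any rescaling of time that keeps the speed of the weights polynomial in $m$ therefore still needs time $\exp(m^{1-o(1)})$.

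## 3 Comparison of settling times

We compare proved bounds, since the times involved are too long to simulate. Take unit gains, targets $3/4$ and $w(0)=0$, and write $\bar e_j=3/4-y_j$. For $\bar e_j\in[0,1/4]$ we have $\sigma'(a_j)\ge3/16$.

Under gradient flow $\dot w=-\nabla E$ on any orthonormal inputs, the errors decouple and $\dot{\bar e}_j\le-(3/16)^2\bar e_j^{\,\alpha}$. Under (1) on standard basis vectors, $\dot{\bar e}_j\le-(3/16)^2\bar e_j^{\,\alpha^2+q\beta}/q$, where $1-\alpha^2-q\beta=q(1-\alpha-\beta)$. Integrating gives the first two rows of Table 1.

| Update | Inputs | Settling time |
|---|---|---|
| Gradient flow on $E$ | Inputs of Theorem 1 | at most $29/(1-\alpha)$ |
| Update (1) | Standard basis vectors | at most $29/(1-\alpha-\beta)$ |
| Update (1) | Inputs of Theorem 1 | $\exp\exp(m^{1+o(1)})$ |

**Table 1:** Settling times of one neuron on $m$ orthonormal examples. The last two rows differ only by a rotation of the input space.

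## 4 Conclusion and Future Work

The signed-power update converges in finite time, both for a deep network on one example and for a neuron on linearly independent examples. For the neuron on orthonormal data, the best possible a priori bound is doubly exponential in $m^{1+o(1)}$. This also limits the tuning problem posed by Rankawat et al. [2020]. For fixed exponents, gains chosen before the inputs are seen can guarantee a polynomial deadline only if the largest gain is itself doubly exponential.

Our lower bound needs weights shared between the $m$ outputs. For a fully connected network on a single example, we do not know whether the bound of Theorem 3 can be reduced to a single exponential. We have not treated the separate one-example rule in Theorem 1 of Rankawat et al. [2020], which divides by $\sigma'$. The logarithmic gap in Corollary 1 and the behavior of discretizations with a fixed step also remain open.

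## Broader Impact

Finite-time updates have been proposed for systems that must finish learning before a deadline. Our results show that bounded, perfectly conditioned inputs and an unsaturated start do not certify a useful deadline for this update. The construction is asymptotic and adversarial, and it does not predict behavior on typical data.
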